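\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\Expe}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\proof}{\noindent\textit{Proof. }}
\newcommand{\ideaproof}{\noindent\textit{Idea of the proof. }}
\newcommand{\qed}{\hspace*{\fill}$\square$\medskip}
\newcommand{\sdG}{\mbox{dyn-}\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pup}{p_\uparrow}
\newcommand{\pdw}{p_\downarrow}
\newcommand{\qup}{q_\uparrow}
\newcommand{\qdw}{q_\downarrow}

\title{\textbf{Distributed Community Detection in Dynamic Graphs:\\ A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the dynamic Planted Bisection Model $\sdG(n,p,q)$, the links of a network are redrawn at every time step, with probability $p$ inside two hidden communities and with probability $q$ between them. Clementi, Di Ianni, Gambosi, Natale and Silvestri showed that, if $q=O(p/n^b)$ for some constant $b>0$, a label-propagation protocol recovers the communities with high probability in $O(\max\{\log n,\frac{\log n}{pn}\})$ steps.

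We give a short proof of this theorem by means of a two-phase protocol. Every node reads the label of one random neighbor per round. In the first phase it keeps the smallest label, and in the second it takes a majority vote. The analysis follows the labels backwards in time and uses only expectations and elementary counting. A single argument covers sparse and dense graphs, unknown $p\geqslant 1/n$, and any constant number of communities of linear size.
\end{abstract}

\section{Introduction}

In many networks, nodes belong to groups whose members meet one another much more often than they meet outsiders. Community detection is the task of recovering these groups. When the nodes are mobile devices with short-lived links and no central server, each of them has to find its own group from the few contacts it makes.

\smallskip\noindent
\textbf{The Dynamic Planted Bisection Model.}
We work in the model of Clementi et al.\ \cite{CDGNS}. The node set $[n]$ is divided into hidden \emph{communities}. The dynamic graph $\sdG(n,p,q)$ is a sequence of independent \emph{snapshots}, one per time step. In a snapshot, each pair of nodes is joined independently, with probability $p$ if the two nodes share a community and with probability $q$ if they do not. The bisection model has two communities of size $n/2$. Since it costs nothing, we allow any partition into communities of size at least $\beta n$, where $\beta>0$ is a constant.

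Nodes have no IDs. They have private coins and a common clock, they know $n$, and in each step they can talk to their current neighbors. Their goal is a \emph{good labeling}: two nodes must output the same label if and only if they share a community.\footnote{As in the source-free protocol of \cite{CDGNS}, labels come from a set of polynomial size. Two values cannot suffice for anonymous nodes: if $q=0$, the outputs of the two halves are independent and identically distributed.} An event holds \emph{with high probability} (w.h.p.) if it fails with probability $n^{-\Omega(1)}$. Logarithms are in base $2$, and $n$ is assumed to be large enough.

\smallskip\noindent
\textbf{Label Propagation Algorithms.}
In a Label Propagation Algorithm (LPA), nodes repeatedly replace their labels by labels seen in their neighborhoods \cite{RAK07}. Kothapalli et al.\ \cite{KPS13} analyzed an LPA on dense static planted partitions. Cruciani et al.\ \cite{CNS19} analyzed one that samples two neighbors per round, on static regular clustered graphs of polynomial degree.

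The main theorem of \cite{CDGNS} states that, for any $p>0$ and $q=O(p/n^b)$, with $b>0$ constant, an LPA-based protocol finds a good labeling of $\sdG(n,p,q)$ w.h.p.\ in $O(\max\{\log n,\frac{\log n}{pn}\})$ steps. That protocol has five phases. Its analysis tracks the numbers of correct and incorrect labels in both communities by step-by-step concentration bounds, and it uses an edge-orientation procedure to make the nodes' decisions independent. Further arguments deal with the election of sources, the estimation of $p$, and very sparse or dense snapshots.

\smallskip\noindent
\textbf{Other Related Work.}
Later distributed methods rely on averaging \cite{BCNPT17,BCM18} or on eigenvector computation followed by a clean-up phase \cite{MMM18}. They work in other communication models and tolerate much smaller ratios $p/q$, but they exchange numerical values instead of labels and need a spectral analysis. Burova et al.\ \cite{BLP26} study reachable sets in a temporal block model whose nonzero edge probabilities all have the same order. We are not aware of an earlier simplification of the proof in \cite{CDGNS}.

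\smallskip\noindent
\textbf{Our Contribution.}
We give a self-contained proof of the following statement.

\begin{theorem}\label{thm:main}
Let $b,\beta>0$ be constants and let $0<p_0\leqslant 1$. There is an LPA-based protocol, depending only on $n,b,\beta$ and $p_0$, that w.h.p.\ computes a good labeling of $\sdG(n,p,q)$ whenever $p\geqslant p_0$ and $q=O(p/n^b)$. It runs for
\[ O\left(\max\left\{\log n,\frac{\log n}{p_0n}\right\}\right) \]
time steps, it needs neither IDs nor distinguished nodes, and every message is one label of $O(\log n)$ bits.
\end{theorem}

\noindent
The choice $\beta=1/2$, $p_0=p$ gives the theorem of \cite{CDGNS}. Our protocol differs from the original one, and this is what makes the proof short. It needs no Chernoff bound, no source election, no edge orientation, no estimate of $p$, and no comparison between the growth of labels in different communities. The extensions considered in \cite{CDGNS} are treated in Section~\ref{sec:general}.

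\subsection{The Time-Independent Setting: Overview}

If nodes listen to all their neighbors, a label spreads at a rate that depends on $p$ and on the size of the community. We let every node listen to just \emph{one} neighbor per round, and we make rounds long enough that it usually finds one. Nodes start with random labels and keep the minimum of what they hear.

Now fix a node $v$ in a community $U$ and look backwards in time. After $T$ rounds, $v$ holds the smallest initial label in the set $C$ of nodes it has heard from, directly or indirectly. Whatever $p$ is, this set at most doubles with each round, and it nearly doubles while it is small. So, when $2^T$ is about $n^{1+b/2}$, the set $C$ contains almost all of $U$. On the other hand, a contact leaves $U$ with probability $O(n^{-b})$, so $C$ contains only about $n^{1-b/2}$ other nodes. Two sets that almost coincide are likely to have the same minimum. Hence almost all nodes of $U$ agree, and a majority vote corrects the others.

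Several ingredients are borrowed. A minimum rule followed by a majority vote, and the grouping of sparse snapshots into windows, appear in \cite{CDGNS}. Looking backwards is the usual duality of interacting particle systems \cite{L85}; in rumor spreading it exchanges pull and push (see \cite{CLP10}). Near-doubling of the push process is classical \cite{FG85,P87}, and Doerr and Kostrygin \cite{DK17} analyze such processes, also on dynamic random graphs, from one-node and two-node probabilities alone. Random minima were used by Cohen \cite{C97} to study reachable sets and by Broder \cite{B97} to compare sets. We prove below everything that we use.

\section{The Time-Independent Setting: Formal Description}\label{sec:protocol}

Decreasing $b$ weakens the hypothesis, so we assume $b\leqslant 1$. Set
\[
\eps=\frac b{40},\qquad
T=\left\lceil\left(1+\frac b2\right)\log n\right\rceil,\qquad
\Delta=\left\lceil\frac1{\eps\beta p_0n}\right\rceil .
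\]
The protocol runs for $2T$ \emph{rounds} of $\Delta$ time steps each. During a round, every node shows its neighbors the label it had when the round began. At the first step of round $t$ in which node $u$ is not isolated, it picks a uniformly random neighbor $f_t(u)$, called its \emph{contact}, and reads that neighbor's label. If $u$ is isolated for the whole round, we put $f_t(u)=u$, and $u$ reads its own label.

The maps $f_1,\dots,f_{2T}$ are independent and identically distributed, and they are independent of the initial labels. The contacts of different nodes in the same round need not be independent.

\medskip\noindent\underline{Phase 1: Minimum Rule.}
\begin{itemize}
\item Every node $u$ draws a label $z_0(u)$ uniformly at random from $[n^3]$.
\item At the end of round $t=1,\dots,T$, it sets $z_t(u)=\min\{z_{t-1}(u),\,z_{t-1}(f_t(u))\}$.
\end{itemize}
For a community $U$, write $z_U=\min_{u\in U}z_0(u)$.

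\begin{theorem}\label{thm:phase1}
W.h.p.\ the labels $z_U$ of the communities are distinct and, in every community $U$, at most $\eps|U|$ nodes $v$ have $z_T(v)\neq z_U$.
\end{theorem}

\ideaproof (See App.~\ref{app:round} and \ref{app:phase1} for the proof.)
For the set $C$ of the overview, we show that $|C\setminus U|$ and $|U\setminus C|$ both have expectation $n^{1-\Omega(1)}$. Given $C$, their sum divided by $|U|$ bounds the probability that $z_T(v)\neq z_U$. \qed

\noindent\underline{Phase 2: Majority Rule.}
\begin{itemize}
\item In rounds $T+1,\dots,2T$, every node $u$ keeps showing $z_T(u)$ and records the label it reads.
\item It then outputs the most frequent of these $T$ labels, breaking ties arbitrarily.
\end{itemize}
The next theorem is proved in App.~\ref{app:phase2}.

\begin{theorem}\label{thm:phase2}
Fix any outcome of Phase 1 that satisfies the conclusion of Theorem~\ref{thm:phase1}. With probability at least $1-n^{-b/2}$, every node of every community $U$ outputs $z_U$.
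\end{theorem}

\medskip\noindent\textbf{Completion Time and Optimality}

\noindent
By Theorems~\ref{thm:phase1} and \ref{thm:phase2}, the output is w.h.p.\ a good labeling. The protocol takes $2T\Delta=O(\max\{\log n,\frac{\log n}{p_0n}\})$ steps, and Theorem~\ref{thm:main} follows.

As noted in \cite{CDGNS}, isolated nodes make this bound optimal for $p_0=p=O(1/n)$. Indeed, take two nodes of one community and a third node of another. All three remain isolated for $t=o(\frac{\log n}{pn})$ steps with probability at least $(1-p)^{3nt}=n^{-o(1)}$. On this event their outputs are i.i.d., under any protocol. By symmetry, the probability that the first two agree and the third differs is then at most $1/3$. So no protocol succeeds w.h.p.\ in $t$ steps.

\section{The General Setting}\label{sec:general}

\noindent\textbf{Unknown $p$.}
In \cite{CDGNS}, an unknown $p\geqslant1/n$ is handled by an estimation phase. Here it suffices to take $p_0=1/n$: the same protocol then works in $O(\log n)$ steps for all such $p$.

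\smallskip\noindent\textbf{More Communities.}
The case of $r=O(1)$ equal communities is Theorem~\ref{thm:main} with $\beta=1/r$.

\smallskip\noindent\textbf{Approximate Knowledge of $n$.}
Suppose the nodes only share an estimate $\hat n$ with $n\leqslant\hat n\leqslant Kn$, for a known constant $K$. They use $\hat n$ for $n$ and $\beta/K$ for $\beta$. This enlarges the label range, increases $\Delta$ by at most a constant factor, and adds $O(1)$ to $T$. None of these changes affects the proofs.

\smallskip\noindent\textbf{Edge-Markovian Evolving Graphs.}
In this model \cite{CMMPS08}, the edges follow independent two-state Markov chains from an arbitrary initial graph. Inside a community, an absent edge appears with probability $\pup$ and a present edge disappears with probability $\pdw$. Between communities, these probabilities are $\qup$ and $\qdw$. The stationary edge probabilities are
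\[ \tilde p=\frac{\pup}{\pup+\pdw}\quad\mbox{and}\quad\tilde q=\frac{\qup}{\qup+\qdw}. \]
Let $M$ be a bound on the mixing time, in the sense used in the argument of \cite{CDGNS}: from either initial state, the probability that an edge is present after $M$ steps is within $n^{-2}$ of its stationary value. As in that paper, the nodes simply wait for the chains to mix between two steps of the protocol. The proof of the next theorem is in App.~\ref{app:meg}.

\begin{theorem}\label{thm:meg}
Let $\tilde q=O(\tilde p/n^b)$. Run the protocol with $p_0=\min\{\tilde p,1/n\}$ on the snapshots at times $2M,4M,6M,\dots$. Then it w.h.p.\ computes a good labeling, in $O(M\cdot\max\{\log n,\frac{\log n}{\pup n}\})$ steps.
\end{theorem}

\noindent\emph{Remark.}
The statement in \cite{CDGNS} differs from this one in two respects. First, it assumes only $\qup=O(\pup/n^b)$. This implies our hypothesis whenever $\qup+\qdw=\Omega(\pup+\pdw)$, for instance when $\qdw$ is a constant. Some additional condition is necessary. If $\pup=1/2$, $\qup=1/n$, $\pdw=\qdw=2^{-n}$ and the initial graph is complete, then $M=O(n\log n)$, but w.h.p.\ the graph stays complete for any polynomial time and reveals nothing.

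Second, \cite{CDGNS} quotes the estimate $M=O(\max\{\frac1{\pup+\pdw},\frac1{\qup+\qdw},\log n\})$. For slowly mixing chains, accuracy $n^{-2}$ can take a logarithmic factor longer, and we claim the bound only for $M$ as defined above. In the main case of \cite{CDGNS}, where $\pdw,\qdw\in(0,1)$ are constants and $\pup=\Omega(1/n)$, neither difference arises: $M=O(\log n)$ and the time is $O(\log^2n)$.

\section{Conclusions}

Reading one label per round makes the speed of label propagation essentially independent of the density and of the community sizes. The analysis then reduces to two expectations for a single backward set. The stopping time of Phase~1 still has to be chosen with $b$ in mind, and it would be interesting to find an equally simple rule that avoids this.

\appendix

\section{Proofs of the Protocol's Analysis}

Throughout, $U$ is a fixed community and $m=|U|\geqslant\beta n$.

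\subsection{The Contacts of One Round}\label{app:round}

Let $f$ be the contact map of one round. For distinct $u,w\in U$, put
\[ \delta=\Prob{f(u)\notin U}\quad\mbox{and}\quad\alpha=\Prob{f(u)=w}. \]
By symmetry these numbers do not depend on $u$ and $w$. In particular, $\alpha\leqslant 1/(m-1)$.

\begin{lemma}\label{lem:round}
The following hold.
\begin{enumerate}
\item[(a)] $\delta=O(n^{-b})$.
\item[(b)] For $u\in U$, we have $\Prob{f(u)\in U\setminus\{u\}}=(m-1)\alpha\geqslant1-\eps$.
\item[(c)] If $S\subset U$ has $k\geqslant 1$ nodes and $w\in U\setminus S$, then
\[ \Prob{w\in f(S)}\ \geqslant\ (1-\eps)\,\frac km\,\max\left\{1-\frac km,\ \frac12\right\}. \]
\end{enumerate}
\end{lemma}

\proof
(a) Fix distinct $u,w\in U$ and a node $x\notin U$. Consider a step before which $u$ has been isolated in this round, and condition on the number $D$ of its current neighbors other than $w$ and $x$. In this step, $u$ picks $x$ with probability at most $q/(D+1)$, and it picks $w$ with probability at least $p/(D+2)$. The ratio is at most $2q/p$. Averaging over $D$ and summing over the steps gives $\Prob{f(u)=x}\leqslant 2q\alpha/p$. Hence $\delta\leqslant\frac{2q}{p}\cdot\frac{n}{m-1}=O(n^{-b})$.

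(b) Since $p\geqslant p_0$, $m-1\geqslant\beta n/2$ and $\eps\leqslant 1/40$,
\[ \Prob{f(u)=u}\leqslant e^{-p(m-1)\Delta}\leqslant e^{-1/(2\eps)}\leqslant\eps/2 . \]
By (a), also $\delta\leqslant\eps/2$.

(c) Let $u,u'\in S$ be distinct. Reveal the coins of $u$ and all the edges at $u$ during the round. This determines $f(u)$. Of the pairs containing $u'$, only $\{u,u'\}$ has been examined, so the $m-2$ nodes of $U\setminus\{u,u'\}$ are still equally likely to be $f(u')$. Therefore $\Prob{f(u)=f(u')=w}\leqslant\alpha/(m-2)$. The first two terms of inclusion--exclusion give
\[
\Prob{w\in f(S)}\ \geqslant\ k\alpha-\binom k2\frac{\alpha}{m-2}\ =\ k\alpha\left(1-\frac{k-1}{2(m-2)}\right).
\]
The last fraction is at most $k/m$ because $m\geqslant4$, and at most $1/2$ because $k\leqslant m-1$. Finally, $\alpha\geqslant(1-\eps)/m$ by (b). \qed

\subsection{Minimum Rule: Proof of Theorem~\ref{thm:phase1}}\label{app:phase1}

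Fix $v\in U$ and define
\[ C_0=\{v\},\qquad C_{j+1}=C_j\cup f_{T-j}(C_j)\quad(0\leqslant j<T),\qquad C=C_T. \]
The minimum rule gives $z_T(v)=\min_{u\in C_j}z_{T-j}(u)$, by induction on $j$. In particular,
\begin{equation}\label{eq:dual}
z_T(v)=\min_{u\in C}z_0(u).
\end{equation}
Clearly $|C_j|\leqslant2^j$. Moreover, $C_j$ is determined by $f_{T-j+1},\dots,f_T$, so it is independent of $f_{T-j}$. We may thus apply Lemma~\ref{lem:round} to $f_{T-j}$ conditionally on $C_0,\dots,C_j$.

\begin{lemma}\label{lem:out}
$\Expe{|C\setminus U|}=O(n^{1-b/2}\log n)$.
\end{lemma}

\proof
Let $h_j=\Expe{|C_j\setminus U|}$. Each node of $C_j\setminus U$ adds at most one node to the set, and each node of $C_j\cap U$ has its contact outside $U$ with probability $\delta$. So $h_0=0$ and $h_{j+1}\leqslant2h_j+2^j\delta$. It follows that $h_T\leqslant T2^{T-1}\delta$, where $2^T=O(n^{1+b/2})$ and $\delta=O(n^{-b})$. \qed

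\begin{lemma}\label{lem:in}
$\Expe{|U\setminus C|}\leqslant n^{1-\Omega(1)}$.
\end{lemma}

\proof
Let $k_j=|C_j\cap U|$, which is nondecreasing in $j$, and let $J=\lceil(1+b/4)\log n\rceil$. We first show that $k_J\geqslant\eps m$ w.h.p. Put $\Phi_j=1/k_j$ if $k_j<\eps m$, and $\Phi_j=0$ otherwise.

Condition on $C_j$, write $S=C_j\cap U$ and $k=k_j$, and suppose $k<\eps m$. Let $X$ be the number of nodes of $U\setminus S$ that lie in $f_{T-j}(S)$. Then $0\leqslant X\leqslant k$ and $k_{j+1}\geqslant k+X$. By Lemma~\ref{lem:round}(c),
\[ \Expe{X\mid C_j}\ \geqslant\ (m-k)(1-\eps)\frac km\left(1-\frac km\right)\ \geqslant\ (1-\eps)^3k\ \geqslant\ (1-3\eps)k. \]
Since $\frac1{1+x}\leqslant1-\frac x2$ for $0\leqslant x\leqslant1$, taking $x=X/k$ yields
\[
\Expe{\Phi_{j+1}\mid C_j}\ \leqslant\ \frac1k\left(1-\frac{\Expe{X\mid C_j}}{2k}\right)\ \leqslant\ \frac{1+3\eps}2\,\Phi_j .
\]
If $k\geqslant\eps m$, then $\Phi_{j+1}=\Phi_j=0$ and the same bound holds. Now $\Phi_0\leqslant1$ and $1+3\eps\leqslant e^{3\eps}\leqslant2^{5\eps}=2^{b/8}$. A nonzero $\Phi_J$ is at least $1/n$, so Markov's inequality gives
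\[
\Prob{k_J<\eps m}\ \leqslant\ n\,\Expe{\Phi_J}\ \leqslant\ n\,2^{-(1-b/8)J}\ \leqslant\ n^{1-(1-b/8)(1+b/4)}\ \leqslant\ n^{-b/16}.
\]

Next fix $w\in U$. Whenever $k_j\geqslant\eps m$ and $w\notin C_j$, Lemma~\ref{lem:round}(c) shows that $w$ enters $C_{j+1}$ with conditional probability at least $(1-\eps)\eps/2\geqslant\eps/3$. As $T-J\geqslant\frac b4\log n-1$, we get
\[ \Prob{w\notin C}\ \leqslant\ n^{-b/16}+(1-\eps/3)^{T-J}\ =\ n^{-\Omega(1)}. \]
Summing over $w\in U$ proves the lemma. \qed

\noindent\textbf{Proof of Theorem~\ref{thm:phase1}.}
With probability at least $1-\binom n2/n^3\geqslant1-1/n$, all the initial labels are distinct, and so are the labels $z_U$. Condition on this event. The order of the initial labels is then uniformly random and independent of the contacts. So, given $C$, the smallest initial label in $C\cup U$ belongs to a uniformly random node of $C\cup U$. If this node lies in $C\cap U$, then $z_T(v)=z_U$ by (\ref{eq:dual}). By Lemmas~\ref{lem:out} and \ref{lem:in},
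\[
\Prob{z_T(v)\neq z_U}\ \leqslant\ \frac{\Expe{|C\setminus U|}+\Expe{|U\setminus C|}}m\ =\ n^{-\Omega(1)}.
\]
Thus the expected number of nodes $v\in U$ with $z_T(v)\neq z_U$ is $m\,n^{-\Omega(1)}$. By Markov's inequality, this number is at most $\eps m$ w.h.p. A union bound over the at most $1/\beta$ communities completes the proof. \qed

\subsection{Majority Rule: Proof of Theorem~\ref{thm:phase2}}\label{app:phase2}

Fix $u\in U$, and call a round of Phase~2 \emph{bad} if $u$ reads a label other than $z_U$. In a bad round, either the contact of $u$ is not in $U\setminus\{u\}$, or it is one of the at most $\eps m$ wrongly labeled nodes of $U\setminus\{u\}$. By Lemma~\ref{lem:round}(b) and $\alpha\leqslant1/(m-1)$, a round is bad with probability at most
\[ \eps+\frac{\eps m}{m-1}\ \leqslant\ \frac{5\eps}2\ \leqslant\ \frac1{16}. \]
The labels shown do not change during the phase, so different rounds are bad independently. If $u$ does not output $z_U$, then some set of $\lceil T/2\rceil$ rounds is entirely bad. There are at most $2^T$ such sets, so this has probability at most
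\[ 2^T\cdot16^{-T/2}\ =\ 2^{-T}\ \leqslant\ n^{-1-b/2}. \]
A union bound over all $n$ nodes completes the proof. \qed

\subsection{Edge-Markovian Graphs: Proof of Theorem~\ref{thm:meg}}\label{app:meg}

The protocol uses $N=2T\Delta=O(\max\{\log n,\frac{\log n}{\tilde pn}\})$ snapshots. Since $\tilde p\geqslant\pup/2$, the time $2MN$ is as claimed. By Theorem~\ref{thm:main}, it suffices to couple these snapshots with those of $\sdG(n,\tilde p,\tilde q)$ so that they agree w.h.p.

Fix a pair of nodes. Let $(\pi,\lambda)$ be $(\tilde p,1-\pup-\pdw)$ if they share a community, and $(\tilde q,1-\qup-\qdw)$ otherwise. In both cases $\pi\leqslant\tilde p$. From state $x\in\{0,1\}$, the edge is present $s$ steps later with probability $\pi+\lambda^s(x-\pi)$, by induction on $s$. The definition of $M$ therefore gives $|\lambda|^M\leqslant2/n^2$, so $\rho=\lambda^{2M}\leqslant4/n^4$.

Let $x_0$ be the initial state of the edge, and let $\xi_1,\dots,\xi_N$ be independent and uniform in $[0,1]$. Define the binary variables $x_j$ and $y_j$ by
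\[ x_j=1\iff\xi_j<\pi+\rho(x_{j-1}-\pi),\qquad y_j=1\iff\xi_j<\pi. \]
Then $(x_j)$ is distributed as the state of the edge in the snapshots used, while the $y_j$ are independent with mean $\pi$. The first disagreement occurs at $j=1$ with probability at most $\rho$, and at a given $j>1$ with probability at most $\rho\,\Expe{|y_{j-1}-\pi|}\leqslant2\rho\pi$. Do this independently for all pairs. Since $N\tilde p=O(\log n)$, the probability of any disagreement is at most $n^2\rho(1+2N\tilde p)=O(n^{-2}\log n)$. \qed

\end{document}
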